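# A Short Proof of the Optimal Low Rank Gaussian Variational Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussians with low-rank plus isotropic covariance are an inexpensive way to represent correlations in variational inference (VI). For a Gaussian target, Tomczak, Swaroop and Turner showed that the best such approximation keeps the leading eigenpairs of the target covariance and replaces the other eigenvalues by their harmonic mean. Existing arguments either classify stationary points or rely on von Neumann's trace inequality and its equality case. We give a proof that needs neither. Writing the low-rank part as $LL^\top$ with $L$ triangular, and exchanging the two factors, turns the divergence into a constant plus three nonnegative terms. The optimal value and all minimizers can be read from this identity, including when eigenvalues are repeated.

## 1 Introduction

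The accuracy of VI is limited by the variational family, so it is useful to know the best member of a family exactly. Tomczak, Swaroop and Turner [1] determine it for covariances $VV^\top+\sigma^2I$ and a Gaussian target. This is their Lemma 3, which we regard as the main theorem of their paper. Their Lemmas 1 and 2 are direct calculations supporting their algorithm.

The optimization is not convex. The difficulty is to show that the low-rank part aligns with eigenvectors of the target, and that it selects the leading ones. The proof in [1] finds the stationary points through a singular value decomposition, then compares subsets of eigenvalues using two lemmas on the gap in Jensen's inequality. A shorter route passes both difficulties to a trace inequality and its equality case.

In this paper, alignment and selection both follow from the fact that a lower triangular matrix has $L_{ij}=0$ for $i<j$. Apart from the signs of individual summands, the only inequality needed is that a Kullback-Leibler (KL) divergence is nonnegative. No result of [1] is used.

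## 2 Variational inference for Gaussian posteriors

Let the posterior be $p=\mathcal N(\mu_p,\Sigma_p)$ on $\mathbb R^D$, where $\Sigma_p$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$. An *ordered eigenbasis* is an orthonormal basis $u_1,\dots,u_D$ with $\Sigma_pu_i=\lambda_iu_i$. Fix $1\le K<D$ and consider

$$q=\mathcal N(\mu,\Sigma_{VI}),\qquad \Sigma_{VI}=VV^\top+\sigma^2I,\qquad V\in\mathbb R^{D\times K},\quad\sigma^2>0.$$

Maximizing the evidence lower bound is the same as minimizing $\mathbb D_{KL}(q\|p)$. (The statement in [1] writes an argmin of the bound, but its proof minimizes the divergence, as intended.)

**The Gaussian divergence.** For positive definite $n\times n$ matrices, put

$$\delta(A\|B)=\operatorname{tr}(B^{-1}A)-\log|A|+\log|B|-n.$$

The standard formula for two Gaussians reads

$$2\,\mathbb D_{KL}(q\|p)=(\mu-\mu_p)^\top\Sigma_p^{-1}(\mu-\mu_p)+\delta(\Sigma_{VI}\|\Sigma_p).\tag{1}$$

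We have $\delta(A\|B)\ge0$, with equality exactly when $A=B$. Indeed, $\delta(A\|B)$ is the sum of $\phi(t)=t-1-\log t$ over the eigenvalues $t$ of $B^{-1/2}AB^{-1/2}$, and $\phi$ is positive except at $t=1$, where it vanishes.

**The candidate.** An orthogonal change of coordinates preserves both the family and the divergence. We may therefore use any ordered eigenbasis as coordinates, so that $\Sigma_p=\operatorname{diag}[\lambda_1,\dots,\lambda_D]$. Define

$$\sigma_*^2=\Big(\frac1{D-K}\sum_{i>K}\lambda_i^{-1}\Big)^{-1},\qquad \Sigma_*=\operatorname{diag}[\lambda_1,\dots,\lambda_K,\sigma_*^2,\dots,\sigma_*^2].$$

The harmonic mean enters only through two immediate properties:

$$\operatorname{tr}\Sigma_*^{-1}=\operatorname{tr}\Sigma_p^{-1},\qquad \sigma_*^2\le\lambda_K.\tag{2}$$

## 3 Methods

We (i) rewrite the divergence as a constant plus nonnegative terms, and (ii) set those terms to zero. The complete proofs are in Appendix A.

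**Exchanging triangular factors.** Replacing $V$ by $VQ$ with $Q$ orthogonal does not change $q$. We use this freedom to make the factor triangular.

**Lemma 1.** *For every $V\in\mathbb R^{D\times K}$ there is a lower triangular $L\in\mathbb R^{D\times D}$, with its last $D-K$ columns zero, such that $LL^\top=VV^\top$. For all $\mu$ and $\sigma^2>0$,*

$$\begin{aligned}2\,\mathbb D_{KL}(q\|p)=\log\frac{|\Sigma_p|}{|\Sigma_*|}&+(\mu-\mu_p)^\top\Sigma_p^{-1}(\mu-\mu_p)\\&+\delta\big(L^\top L+\sigma^2I\,\big\|\,\Sigma_*\big)+\sum_{i>j}\Big(\frac1{\lambda_i}-\frac1{\lambda_j}\Big)L_{ij}^2.\end{aligned}\tag{3}$$

The three terms after the constant are nonnegative, and each determines part of the solution. The first fixes the mean. The second fixes $\sigma^2$ and the inner products between the columns of $L$. The third places column $j$ in the eigenspace of $\lambda_j$.

**The optimal approximation.** Setting the three terms to zero gives the result of [1], together with existence and the converse.

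**Theorem 2** (Lemma 3 of [1]). *The minimum of $\mathbb D_{KL}(q\|p)$ over $(\mu,V,\sigma^2)$ exists and equals $\frac12\sum_{i>K}\log(\lambda_i/\sigma_*^2)$. A triple is a minimizer if and only if $\mu=\mu_p$, $\sigma^2=\sigma_*^2$ and*

$$\Sigma_{VI}=\sum_{k\le K}\lambda_ku_ku_k^\top+\sigma_*^2\sum_{i>K}u_iu_i^\top\tag{4}$$

*for some ordered eigenbasis $u_1,\dots,u_D$. The same conditions characterize the minimizers under the constraint $\operatorname{rank}V=K$. If $\lambda_K>\lambda_{K+1}$, the matrix (4) is the same for every ordered eigenbasis.*

The minimum value is the Jensen gap expression derived in [1]. The words "for some" are necessary, because a tie $\lambda_K=\lambda_{K+1}$ can allow several optimal choices of retained directions.

**Constant diagonal.** The algorithm favored in [1] holds $\sigma^2$ at a small constant. The same identity covers this case, which is discussed informally there.

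**Corollary 3.** *Fix $0<\sigma^2\le\lambda_K$. The minimizers over $(\mu,V)$ are given by $\mu=\mu_p$ and (4) with $\sigma^2$ in place of $\sigma_*^2$. The minimum is $\frac12\sum_{i>K}\phi(\sigma^2/\lambda_i)$.*

**Cost of the proof.** The shortest earlier route known to us uses von Neumann's inequality in the form $\operatorname{tr}(\Sigma_p^{-1}\Sigma_{VI})\ge\sum_ic_i/\lambda_i$, where $c_1\ge\dots\ge c_D$ are the eigenvalues of $\Sigma_{VI}$. To describe every minimizer, it also needs the fact that equality forces a common ordered eigenbasis. That route is brief once both results are granted, but they contain precisely the alignment and selection to be proved. Table 1 compares the arguments with this work included.

| Task | Stationary points [1] | Trace inequality | This paper |
|---|---|---|---|
| Relate $V$ to the eigenvectors | Matrix gradient, SVD, explicit inverse | Diagonalize $\Sigma_{VI}$ and compare two eigenbases through a doubly stochastic matrix | Make $V$ triangular |
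| Select the top $K$ | Two lemmas on the Jensen gap | Birkhoff's theorem and rearrangement, or partial-sum bounds and summation by parts | $\lambda_i\le\lambda_j$ for $i>j$ |
| Find the variances | Differentiation | Scalar minimizations | $\delta\ge0$ |
| Identify all minimizers | Compare stationary values | Equality case of the trace inequality | Set the terms of (3) to zero |

Table 1: The steps required by each proof.

## 4 Related work

The proof in [1] adapts Tipping and Bishop's analysis of probabilistic PCA [2], which concerns the opposite direction of the divergence. Probabilistic minor component analysis [3, 4] maximizes $\log|P|-\operatorname{tr}(SP)$ over precisions $P=WW^\top+\beta I$. With $S=\Sigma_p^{-1}$, this is the optimization problem of Theorem 2. Optimal low-rank updates of a fixed prior covariance are found in [5].

The trace inequality is due to von Neumann [6]. Mirsky [7] gives an elementary proof, and Theobald [8] treats equality for symmetric matrices. Wang [9] uses a general form of the inequality to reduce orthogonally invariant nearness problems, including those for $\delta$, to problems about eigenvalues. That reduction produces a minimizer in our setting, and applies far more widely than our argument.

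Our ingredients are classical. Triangular loadings are a standard normalization in factor analysis [10], and partly triangular loadings are combined with a diagonalized target in [11] to compute learning coefficients. The map $LL^\top+\sigma^2I\mapsto L^\top L+\sigma^2I$ is a shifted step of Rutishauser's Cholesky LR algorithm [12]. Monotonicity of weighted traces along the related continuous flows is known, and has been used for eigenvalue inequalities and sorting [13, 14]. The exchange of factors inside a determinant is Sylvester's identity, which [1] uses to evaluate its complexity penalty. Our contribution is the observation that a single exchange, compared with $\Sigma_*$, solves the whole problem through (3). We are not aware of an earlier proof of the theorem along these lines.

## 5 Example

The identity can be checked by hand on a small case. Take $D=4$, $K=2$ and $\Sigma_p=\operatorname{diag}[4,2,1,\frac13]$, so that $\Sigma_*=\operatorname{diag}[4,2,\frac12,\frac12]$. Let $\mu=\mu_p$ and $\sigma^2=1$, and let $V$ have columns $(1,1,1,0)^\top$ and $(0,1,0,1)^\top$. Then $L=[V\ \ 0]$, $\operatorname{tr}(\Sigma_p^{-1}\Sigma_{VI})=10$ and $|\Sigma_{VI}|=11$. Equation (3) reads

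$$6-\log\tfrac{33}8=\log\tfrac43+0+\big(\tfrac52-\log\tfrac{11}2\big)+\tfrac72.$$

## 6 Conclusions

We derived the optimal low-rank plus isotropic approximation of a Gaussian from one identity. It gives the exact excess divergence of every member of the family, and hence the optimal value and all minimizers. The argument needs the diagonal part to be isotropic, as does the theorem, and does not address a general learned diagonal.

## Broader Impact

This work simplifies a proof and changes no algorithm. It may make the result easier to teach and to verify.

## A Appendix: Omitted proofs

**Lemma 1.** *We can write $VV^\top=LL^\top$ with $L$ square, lower triangular and zero beyond column $K$, and then (3) holds.*

*Proof.* The factor comes from a QR decomposition. For $j=K,\dots,1$, choose a unit vector $z_j\in\mathbb R^K$ orthogonal to the first $j-1$ rows of $V$ and to $z_{j+1},\dots,z_K$. This is possible because there are only $K-1$ linear conditions. Then $Q=[z_1,\dots,z_K]$ is orthogonal, and $L=[VQ\ \ 0]$ has the required form.

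Put $M=L^\top L+\sigma^2I$. Then $|M|=|\Sigma_{VI}|$. (Take determinants in $(LL^\top+\sigma^2I)L=L(L^\top L+\sigma^2I)$ for invertible $L$, and extend to all square $L$ by continuity.) Since only the columns $j\le K$ of $L$ can be nonzero,

$$\operatorname{tr}(\Sigma_p^{-1}\Sigma_{VI})=\sigma^2\operatorname{tr}\Sigma_p^{-1}+\sum_{i,j}\frac{L_{ij}^2}{\lambda_i},\qquad \operatorname{tr}(\Sigma_*^{-1}M)=\sigma^2\operatorname{tr}\Sigma_*^{-1}+\sum_{i,j}\frac{L_{ij}^2}{\lambda_j}.$$

The terms in $\sigma^2$ agree by (2), so

$$\delta(\Sigma_{VI}\|\Sigma_p)-\delta(M\|\Sigma_*)=\log\frac{|\Sigma_p|}{|\Sigma_*|}+\sum_{i,j}\Big(\frac1{\lambda_i}-\frac1{\lambda_j}\Big)L_{ij}^2.$$

The summands with $i\le j$ vanish. Substituting into (1) gives (3). $\square$

**Theorem 2.** *The minimum is $\frac12\sum_{i>K}\log(\lambda_i/\sigma_*^2)$. With or without the constraint $\operatorname{rank}V=K$, the minimizers are characterized by $\mu=\mu_p$, $\sigma^2=\sigma_*^2$ and (4). The matrix (4) is unique if $\lambda_K>\lambda_{K+1}$.*

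*Proof.* The last three terms of (3) are nonnegative. All three vanish for

$$\mu=\mu_p,\qquad\sigma^2=\sigma_*^2,\qquad L=\operatorname{diag}\Big[\sqrt{\lambda_1-\sigma_*^2},\dots,\sqrt{\lambda_K-\sigma_*^2},0,\dots,0\Big],$$

where the roots are real by (2) and $V$ consists of the first $K$ columns of $L$. The minimum is therefore $\frac12\log(|\Sigma_p|/|\Sigma_*|)$, which is the stated value. This choice has covariance (4) in the eigenbasis used as coordinates. That basis was arbitrary, so the stated conditions are sufficient.

Conversely, all three terms vanish at any minimizer. Write $\ell_j$ for the columns of $L$.

- The first term gives $\mu=\mu_p$.
- The second gives $L^\top L+\sigma^2I=\Sigma_*$. As $\ell_D=0$, the last diagonal entry shows that $\sigma^2=\sigma_*^2$. Hence $\ell_1,\dots,\ell_K$ are orthogonal, with $\|\ell_k\|^2=\lambda_k-\sigma_*^2$.
- The third gives $L_{ij}=0$ whenever $\lambda_i\ne\lambda_j$, that is, $\Sigma_p\ell_j=\lambda_j\ell_j$.

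Set $u_k=\ell_k/\|\ell_k\|$ for the nonzero columns, and complete these orthonormal eigenvectors to an ordered eigenbasis. Then

$$\Sigma_{VI}=\sum_{k\le K}\ell_k\ell_k^\top+\sigma_*^2I=\sum_{k\le K}(\lambda_k-\sigma_*^2)u_ku_k^\top+\sigma_*^2I,$$

which is (4).

Matrices of rank $K$ are dense in $\mathbb R^{D\times K}$ and the divergence is continuous, so the rank constraint does not change the infimum. The constrained minimizers are thus exactly the minimizers above that have rank $K$.

Finally, suppose $\lambda_K>\lambda_{K+1}$. On the eigenspace of $\Sigma_p$ with eigenvalue $\lambda$, the matrix (4) acts as multiplication by $\lambda$ if $\lambda\ge\lambda_K$, and by $\sigma_*^2$ otherwise. It is therefore independent of the basis. $\square$

**Corollary 3.** *For fixed $0<\sigma^2\le\lambda_K$, the same characterization holds with $\sigma^2$ in place of $\sigma_*^2$, and the minimum is $\frac12\sum_{i>K}\phi(\sigma^2/\lambda_i)$.*

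*Proof.* The matrix $M=L^\top L+\sigma^2I$ is block diagonal, with a $K\times K$ block $G$ followed by $\sigma^2I_{D-K}$. Hence

$$\delta(M\|\Sigma_*)=\delta\big(G\,\|\operatorname{diag}[\lambda_1,\dots,\lambda_K]\big)+(D-K)\,\phi(\sigma^2/\sigma_*^2),$$

and the last summand is now constant. The remaining nonconstant terms of (3) vanish exactly when $\mu=\mu_p$ and $\ell_1,\dots,\ell_K$ are orthogonal, with $\Sigma_p\ell_k=\lambda_k\ell_k$ and $\|\ell_k\|^2=\lambda_k-\sigma^2$. A diagonal $L$ achieves this because $\sigma^2\le\lambda_K$. Normalizing the columns as above gives the form of the minimizers, and substituting that form into (1) gives the minimum. $\square$
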